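# Ordering-Free Inference in Quantile Factor Models with Geometric Spillovers: A Threshold at Lognormal Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the factor returns at a single date in a semiparametric quantile factor model whose errors are dependent along an unobserved ordering or network. The error combines i.i.d. shocks, whose spillovers depend only on distance and decay geometrically, with a nonparametric weakly dependent remainder that is independent of the shocks. The loadings are known or estimated with negligible error. Suppose that the shocks have regular tails heavier than lognormal, the remainder has lighter tails, and the network has polynomial growth and is asymptotically regular. Then the extreme residuals reveal a random sample of growing neighbourhoods, from which we construct a consistent covariance estimator and root-$N$ confidence intervals. Conversely, for symmetric unimodal shocks with regular lognormal or lighter tails, no root-$N$ interval with level above one half is valid throughout the model, even on a ring with known spillover weights.

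## 1 Introduction

Characteristic-based factor models estimate the factor returns at each date from the cross-section observed at that date (Connor, Hagmann and Linton, 2012). Ma, Linton and Gao (2017) introduced the quantile version, with the aim of making inference robust to heavy tails and to cross-sectional dependence. Following Connor and Korajczyk (1993), they assume that dependence is weak under some unknown ordering of the assets. Their estimator does not use the ordering, but their standard errors do, and their application substitutes an ordering by firm size or by a principal component. The spatial and network covariance estimators of Conley (1999) and Kojevnikov, Marmer and Song (2021) likewise need observed distances.

There are two established ways to avoid an ordering. One learns the dependence from many dates over which it stays constant; see Bai and Ng (2006), Gonçalves and Perron (2020), Kim (2022) and Fresoli, Poncela and Ruiz (2024). The other uses a single cross-section and accepts a rate slower than $\sqrt N$ (Song, 2016; Leung, 2022). Kojevnikov and Song (2023) show that the long-run variance cannot be estimated consistently in a model containing Gaussian samples with a common correlation of order $1/N$. In related recent work, Liu (2026) treats dependent errors in quantile factor models, and Li and Lunde (2026) study network-free inference for spatial autoregressions on sparse graphons.

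We ask when one unordered cross-section supports root-$N$ inference. Our errors have a linear component, as in Robinson and Thawornkaiwong (2012), with unknown weights that depend only on distance and decay geometrically. They also contain a weakly dependent remainder, independent of the linear component, which may be nonlinear, nonstationary and related to the characteristics. Our results are as follows.

First, suppose that the shocks have regular tails heavier than lognormal, the remainder has lighter tails, and the network has polynomial growth. We show that the residuals identify exactly the neighbourhoods, of growing radius, of a growing random sample of units. It is classical that an extreme shock leaves a scaled copy of the weights among the largest observations (Davis and Resnick, 1985). The weights, however, do not determine the covariance that we need. We use the extreme shock to label its neighbours, and then subtract it to expose their ordinary errors.

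Second, when the network is also asymptotically regular, these neighbourhoods give a consistent covariance estimator. If the loadings are known or estimated with negligible error, the resulting tests are asymptotically equivalent to tests that use the true covariance. The errors need not have a mean, and the network may differ at every date.

Third, the lognormal boundary is sharp. For symmetric unimodal shocks with regular lognormal or lighter tails, no valid interval with level above one half has length $O_p(N^{-1/2})$ throughout the model. This holds on a ring with known weights, and the proof uses only remainders with a fixed finite range of dependence. Some loss of rate, as in Song (2016) and Leung (2022), is therefore unavoidable on this side of the boundary.

Fourth, for a ring with power-law shocks of index $\alpha$ and a lighter-tailed remainder, we determine how much of the ordering can be learned. Any number $o(N^{1/(1+\alpha)})$ of links can be listed with a vanishing fraction of mistakes. In the worst case, a list of larger order consists almost entirely of mistakes.

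Section 2 gives the model and Section 3 the algorithm. Section 4 establishes recovery of the neighbourhoods. Section 5 treats covariance estimation and testing. Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the Appendix.

## 2 The model and identification

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and TV for total variation distance. The positive constants $c$ and $C$ do not depend on $N$ and may change between lines. We write $x_N\asymp y_N$ if $c\le x_N/y_N\le C$.

Fix a date, condition on its factor returns, and drop the time index. The model is
$$
y_i=f_u+\sum_{j=1}^J g_j(X_{ji})f_j+\varepsilon_i=G_i^\top f+\varepsilon_i,\qquad P(\varepsilon_i<0\mid X_i)=\tau, \tag{2.1}
$$
for $i=1,\dots,N$, where $G_i=G(X_i)=(1,g_1(X_{1i}),\dots,g_J(X_{Ji}))^\top$ and $\tau\in(0,1)$. Let $\psi(e)=\tau-I(e<0)$ and $s_i=G_i\psi(\varepsilon_i)$. Let $p_i(\cdot\mid X_i)$ be the conditional density of $\varepsilon_i$. Inference on $f$ requires
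$$
\Lambda_N=N^{-1}\sum_i E\{p_i(0\mid X_i)G_iG_i^\top\},\qquad \Omega_N=\operatorname{var}\Big(N^{-1/2}\sum_i s_i\Big).
$$

The units are the vertices of an unobserved graph with distance $d(i,j)$ and spheres $S_m(j)=\{i:d(i,j)=m\}$. An unknown ordering corresponds to a path or a ring. The errors are
$$
\varepsilon_i=v_i+u_i,\qquad v_i=\sum_{j=1}^N a_{d(i,j)}\,\xi_j,\qquad a_0=1. \tag{2.2}
$$
The graph, the weights $a_m$, the law of the i.i.d. shocks $\xi_j$, and the joint law of the vectors $W_i=(X_i,u_i)$ are all unknown.

Identification rests on the following observation. If $\xi_j$ is very large, every unit in $S_m(j)$ has an error close to $a_m\xi_j$. If large values are sparse, the size of a residual then shows which shock produced it and at what distance. Large shocks fall at random sites, so the neighbourhoods revealed in this way are a random sample from the network.

The relevant measure of sparsity is
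$$
H(s)=-\log P(|\xi_1|>e^s).
$$
For a Pareto tail $H'(s)$ is constant, and for a lognormal tail $H'(s)\asymp s$.

## 3 Estimation

### 3.1 Initial estimators

We start from estimates $\hat G_i$ and residuals $e_i$ such that, for some $c>0$,
$$
\max_i\big(\|\hat G_i-G_i\|+|e_i-\varepsilon_i|\big)=O_p(N^{-c}). \tag{3.1}
$$
They may depend on the data in any way. Theorem 3 verifies (3.1) for quantile regression residuals.

### 3.2 Neighbourhoods of the extreme shocks

Let $B=B_N\to\infty$ be a bandwidth. Let $x_0$ be the residual of largest absolute value, and put $Z=|x_0|$ and $h=Z^{1/2}$. The *window* is the set $\{x:B^{-2}\le |x|/Z\le B^{-1}\}$.

1. Sort the residuals with $|e_i|\ge ZB^{-6}$, and cut the list at every gap larger than $h$. Call the resulting groups *bands*. The *level* of a band is its residual of largest absolute value.

2. For each level $x\ne x_0$ with $|x|\ge ZB^{-3}$, form the ratio $r=x/x_0$. A level $x'$ in the window *votes* for $r$ if some level lies within $h$ of $rx'$. Keep the ratios with at least $(\log B)^2$ votes. Denote them by $\hat a_1,\dots,\hat a_M$ in decreasing order of absolute value, and put $L=\lfloor M/4\rfloor$.

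3. Discard a level $x$ in the window if $|x-\hat a_mx'|\le h$ for some level $x'$ and some $1\le m\le M$. The units whose residuals are the remaining levels in the window form the set $\hat{\mathcal J}$ of *sources*.

4. For $j\in\hat{\mathcal J}$ and $1\le m\le M$, put
$$
\hat S_m(j)=\{i:|e_i-\hat a_me_j|\le h\},\qquad \tilde e_{ij}=e_i-\hat a_me_j\quad\text{for } i\in\hat S_m(j).
$$

## 4 Asymptotic theory of the estimators

The graph, the law of $\{W_i\}$ and $f$ may depend on $N$. The function $G$, the weights and the law of $\xi_1$ are fixed. We use the following conditions.

**(C1)** The graph is connected, and for some $D\ge1$ every ball of radius $m\ge1$ has at most $Cm^D$ vertices.

**(C2)** There are constants $0<\rho_0\le\rho_1<1$ with $\rho_0\le|a_{m+1}/a_m|\le\rho_1$ for all $m\ge0$.

**(C3)** The shocks are independent of $\{W_i\}$, and $E|\xi_1|^\delta+\max_iE|u_i|^\delta\le C$ for some $\delta\in(0,1]$.

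**(C4)** For some $\theta\in(0,1)$ and each $m\ge1$, there is an array $\{W_i^{(m)}\}$ with $E\min(1,\|W_i-W_i^{(m)}\|)\le C\theta^m$. It is independent of the shocks, and any two of its subfamilies indexed by sets more than $m$ apart are independent.

**(C5)** $G$ is bounded and Lipschitz on $\mathbb R^J$, and $\|f\|\le C$. The densities $p_i(\cdot\mid x)$ are uniformly bounded and uniformly Lipschitz. The eigenvalues of $\Lambda_N$ and $\Omega_N$ are bounded away from zero.

**(C6)** For an integer $l$, let $\nu_i=\#\{j:2l<d(i,j)\le3l\}$, let $\bar\nu$ be its average over $i$, and put $\Delta_N(l)=N^{-1}\sum_i|\nu_i/\bar\nu-1|$. Then $\Delta_N(l_N)\to0$ whenever $l_N\to\infty$ and $l_N=O(\log N)$.

Conditions (C1) and (C6) hold for paths, rings, and cubic lattices or tori of any fixed dimension. The algorithm does not use the dimension. Condition (C4) is a graph version of geometric $m$-approximability (Hörmann and Kokoszka, 2010). It allows every form of finite-range dependence and does not require stationarity.

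Define $z=z_N$ by $P(|\xi_1|>z)=1/N$. The heavy-tail condition is the following.

**(H)** $H$ is continuously differentiable on some $[s_0,\infty)$, with $\liminf_{s\to\infty}H'(s)>0$ and $H'(s)=o(s)$. Moreover, $\max_i|u_i|=O_p(z^{1-\kappa})$ for some $\kappa>0$.

Let $\bar H=\sup\{H'(s):s_0\le s\le2\log z\}$. We require
$$
B\to\infty,\qquad (1+\bar H)\log B\le c_0\log z\ \text{ for large }N,\qquad c_0=\min(\delta,\kappa)/200. \tag{4.1}
$$
Under (H) such a sequence exists, because $\bar H=o(\log z)$.

**Theorem 1.** *Assume (C1)–(C3), (H), (3.1) and (4.1). On an extension of the probability space, there are errors $\varepsilon_i^*$ and a random set $\mathcal J$ of units with the following properties. The array $\{X_i,\varepsilon_i^*\}$ has the same law as $\{X_i,\varepsilon_i\}$. The set $\mathcal J$ is independent of this array and is uniformly distributed given its size. With probability tending to one:*

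*(i) $\hat{\mathcal J}=\mathcal J$ and $|\mathcal J|\ge B^c$, and $L$ equals one of at most two deterministic integers of exact order $\log B$;*

*(ii) $\hat S_m(j)=S_m(j)$ for all $j\in\mathcal J$ and $1\le m\le M$;*

*(iii) $|\tilde e_{ij}-\varepsilon_i^*|\le B^{-c}(1+|\varepsilon_j^*|)$ whenever $j\in\mathcal J$ and $L<d(i,j)\le4L$.*

**Remark 1.** The single choice $B=\log N$ satisfies (4.1) whenever $H'(s)=O(s^{\gamma-1})$ for some $\gamma\in[1,2)$, since then $\log z\ge c(\log N)^{1/\gamma}$. This covers Pareto, Student and Cauchy shocks without knowledge of their index.

**Remark 2.** Condition (H) restricts only the far tail of the shocks. They may equal zero with any fixed probability below one, so nearly all of the dependence in $\Omega_N$ may come from the nonparametric part $\{W_i\}$.

## 5 Covariance estimation and hypothesis testing for the factors

For each source $j$, we sum the cleaned scores over an annulus and over a wider annulus containing it:
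$$
U_j=\sum_{2L<m\le3L}\ \sum_{i\in\hat S_m(j)}\hat G_i\psi(\tilde e_{ij}),\qquad
V_j=\sum_{L<m\le4L}\ \sum_{i\in\hat S_m(j)}\hat G_i\psi(\tilde e_{ij}).
$$
Let $\hat\nu_j$ be the number of terms in $U_j$. The estimator is
$$
\hat\Omega=\frac{\sum_{j\in\hat{\mathcal J}}(U_jV_j^\top+V_jU_j^\top)}{2\sum_{j\in\hat{\mathcal J}}\hat\nu_j}, \tag{5.1}
$$
taken to be the identity matrix if the denominator is zero. Units close to the source are omitted because subtracting $\hat a_me_j$ contaminates them with the source's own error.

**Theorem 2.** *Assume (C1)–(C5), (H), (3.1) and (4.1). Then*
$$
\|\hat\Omega-\Omega_N\|\le C\Delta_N(L)+O_p(B^{-c}).
$$
*If (C6) also holds, then $\|\hat\Omega-\Omega_N\|=o_p(1)$.*

Now let $\hat f$ minimize $\sum_i\varrho_\tau(y_i-\hat G_i^\top b)$ over $b$, where $\varrho_\tau(e)=e\psi(e)$, and take $e_i=y_i-\hat G_i^\top\hat f$. Following Powell (1991), put
$$
\hat\Lambda=(2Nb_N)^{-1}\sum_iI(|e_i|\le b_N)\hat G_i\hat G_i^\top,\qquad b_N=N^{-1/5}.
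$$
Let $\Sigma_N=\Lambda_N^{-1}\Omega_N\Lambda_N^{-1}$ and $\hat\Sigma=\hat\Lambda^{-1}\hat\Omega\hat\Lambda^{-1}$.

**Theorem 3.** *Assume (C1)–(C5) and $\max_i\|\hat G_i-G_i\|=o_p(N^{-1/2})$.*

*(i) Condition (3.1) holds, and $\sqrt N\,\Sigma_N^{-1/2}(\hat f-f)\overset{\mathcal D}{\to}\mathcal N(0,I_{J+1})$.*

*(ii) If (C6), (H) and (4.1) also hold, then $\|\hat\Sigma-\Sigma_N\|=o_p(1)$. Consequently, for any fixed matrix $R$ of full row rank $d_R$, under the hypothesis $Rf=r$,*
$$
N(R\hat f-r)^\top(R\hat\Sigma R^\top)^{-1}(R\hat f-r)\overset{\mathcal D}{\to}\chi^2_{d_R}.
$$
*Whenever $Rf-r=O(N^{-1/2})$, this statistic differs by $o_p(1)$ from the one that uses $\Sigma_N$.*

**Remark 3.** The condition on $\hat G_i$ holds trivially for known loadings. For loadings estimated by pooling many dates, it makes their error negligible at the root-$N$ scale, which is the regime in which Ma, Linton and Gao (2017) state their tests. The other dates are not used to learn the dependence.

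## 6 The limits of inference without an ordering

### 6.1 Lognormal and lighter tails

The light-tail condition is the following.

**(L)** The shocks have a positive, continuous, even density $p_\xi$ that is nonincreasing on $[0,\infty)$. For large $s$, $H'(s)\ge cs$. For some $\lambda>1$ and all $x$, $p_\xi(x/\lambda)\le Cp_\xi(x)^{3/4}$.

The last requirement prevents the density from falling abruptly. Condition (L) holds for Gaussian and Laplace shocks, and for the lognormal-type density in Corollary 1.

Take $G$ to be known, and suppose that $EG(X)G(X)^\top$ is nonsingular for some law of $X$. Let $\mathcal P(p_\xi)$ be the class of sequences of models (2.1)–(2.2) that have shock density $p_\xi$ and satisfy (C1)–(C6) and $\max_iE\exp(cu_i^2)\le C$. The constants may depend on the sequence.

Fix a nonzero row vector $R$ and $\alpha_0\in(0,1/2)$. We call a possibly randomized interval $I_N$ a *root-$N$ interval* for a class if, along every sequence in the class,
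$$
\liminf_NP(Rf\in I_N)\ge1-\alpha_0\qquad\text{and}\qquad |I_N|=O_p(N^{-1/2}).
$$

**Theorem 4.** *Under (L), there is no root-$N$ interval for $\mathcal P(p_\xi)$. This remains true for the subclass in which the graph is a ring with unknown labelling, the weights are any given sequence satisfying (C2), the $X_i$ are i.i.d., and $\{W_i\}$ has a finite range of dependence that does not grow with $N$. In particular, $R\Sigma_NR^\top$ cannot be estimated consistently on this subclass.*

**Corollary 1.** *Let $p_\xi(x)\propto\exp\{-b\log^\gamma(1+|x|)\}$, with $b>1$ and $\gamma\ge1$. A root-$N$ interval for $\mathcal P(p_\xi)$ exists if and only if $\gamma<2$.*

Here $\gamma=1$ gives a power law and $\gamma=2$ a lognormal-type tail. Since $H'(s)\asymp s^{\gamma-1}$, condition (H) holds for $\gamma<2$ and condition (L) holds for $\gamma\ge2$. The corollary therefore follows from Theorems 3 and 4. For every $\gamma<2$, the same interval, with $B=\log N$, is asymptotically exact.

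### 6.2 Power-law tails

**Theorem 5.** *Let the graph be a ring and let (C2) hold. Suppose that $H'$ is eventually continuous and between two positive constants, and that $P(|\xi_1|>x)\asymp x^{-\alpha}$ as $x\to\infty$. Put $n_*=N^{1/(1+\alpha)}$.*

*(i) Assume (C3), (3.1) and $\max_iE|u_i|^{\alpha'}\le C$ for some $\alpha'>\alpha$. If $k_N\to\infty$ and $k_N=o(n_*)$, there is a rule that lists $k_N\{1+o_p(1)\}$ pairs of units, of which a fraction $1-o_p(1)$ are neighbours. Its tuning depends only on $N$, $k_N$ and the tail of the shocks.*

*(ii) There is a model with i.i.d. $W_i$, satisfying the assumptions of (i), with the following property. For every rule that lists $k_N$ pairs, some labelling makes the expected number of neighbouring pairs in the list at most $C(k_Nn_*)^{1/2}$.*

*(iii) No estimator of $\Omega_N$ has error $o_p(n_*^{-1/2})$ along every sequence of such ring models satisfying (C1)–(C6) and (H).*

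## 7 Conclusions and discussion

In the model (2.1)–(2.2), heavy tails make an unknown ordering tractable. Above the lognormal boundary, one cross-section contains enough information to estimate its own long-run covariance. At or below the boundary, under (L), even conservative root-$N$ intervals are unavailable.

Three limitations should be kept in view.

First, the algorithm needs the spillover weights to be the same function of distance around every unit. We do not treat unit-specific exposures to the extreme shocks.

Second, information accumulates slowly. With $\alpha=3$ and $N=3000$, $n_*$ is about seven, so we do not propose (5.1) as a ready tool for equity cross-sections of that size. Theorem 5 shows that every method faces a limit of this order. For power laws on a ring, Theorem 2 with $B$ a small power of $N$ gives a polynomial rate, but we have not matched the exponent in Theorem 5(iii).

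Third, conditions (H) and (L) do not cover all laws. They exclude, for example, tails that oscillate between the two regimes.

## Appendix

### A.1 A dependence lemma

**Lemma 1.** *Assume (C1)–(C5). There is $\theta_1\in(0,1)$ with the following property. For bounded Lipschitz $\varphi$ and $\|b\|\le1$, the variable $\varphi(X_i)\psi(\varepsilon_i-G_i^\top b)$ has, for each $m$, a bounded approximation with $L_1$ error at most $C\theta_1^m$. The approximations indexed by two sets more than $2m$ apart are independent. Hence the covariance of two such variables at units $i$ and $j$ is at most $C\theta_1^{d(i,j)/2}$ in absolute value.*

*Proof.* Replace $X_i$ by $X_i^{(m)}$ and $\varepsilon_i$ by $\sum_{d(i,j)\le m}a_{d(i,j)}\xi_j+u_i^{(m)}$. The independence follows from (C4). The omitted part of $v_i$ has $\delta$th absolute moment at most $C\sum_{l>m}l^D\rho_1^{\delta l}$. Thus the change $\Xi$ in the argument of $\psi$ satisfies $E\min(1,|\Xi|)\le C\theta_2^m$ for some $\theta_2<1$. The value of $\psi$ changes only if $|\Xi|>\theta_2^{m/2}$ or $|\varepsilon_i-G_i^\top b|\le\theta_2^{m/2}$. Each of these events has probability at most $C\theta_2^{m/2}$. ∎

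The same moment calculation gives $\max_iE|\varepsilon_i|^\delta\le C$ under (C1)–(C3).

### A.2 Proof of Theorem 1

Let $c_1>0$ be an eventual lower bound for $H'$. Integrating $H'$ and using (4.1) gives, for $0\le y\le7$,
$$
B^{c_1y}\le NP(|\xi_1|>zB^{-y})\le z^{c_0y},\qquad NP(|\xi_1|>zB^{1/4})\le B^{-c_1/4}. \tag{A.1}
$$
Also $B\le z^{c_0}$, and $z\le CN^{1/\delta}$ by Markov's inequality.

Put $M_1=\max\{m:|a_m|\ge B^{-7}\}$, so that $M_1\asymp\log B$. Choose $m_N\asymp\log N$ with $m_N\ge M_1$ and $2NzB\rho_1^{m_N}\le N^{-1}$. By (C1), all spheres of radius at most $m_N$ are nonempty for large $N$.

*Step 1: a coupling.* Call a shock *big* if its absolute value exceeds $zB^{-7}$. Generate $\xi_j$ from three independent variables: the indicator that it is big, a draw from the law conditional on being big, and a draw $\xi_j^\circ$ from the law conditional on not being big. Generate $\xi_j^*$ from the same $\xi_j^\circ$, with a fresh indicator and a fresh big draw.

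Let $\mathcal B$ and $\mathcal B^*$ be the sets of big sites of the two arrays. Define $\varepsilon_i^*$ by (2.2) with $\xi^*$ in place of $\xi$. Then $\{X_i,\xi_i^*,\varepsilon_i^*\}$ has the original law and is independent of $\mathcal D=(\mathcal B,(\xi_j)_{j\in\mathcal B})$.

Let $Z_0=\max_{j\in\mathcal B}|\xi_j|$, attained at $j_0$, and put
$$
\mathcal J=\{j\in\mathcal B:B^{-2}\le|\xi_j|/Z_0\le B^{-1}\}.
$$
This set is a function of $\mathcal D$. By exchangeability it is uniform given its size.

*Step 2: four events.* Each of the following events has probability tending to one.

**(E1)** $zB^{-1/4}\le Z_0\le zB^{1/4}$, $\max_j|\xi_j^*|\le zB^{1/4}$, and $|\mathcal J|\ge B^{c_1}$.

The bounds on the maxima follow from (A.1). When they hold, $\mathcal J$ contains every $j$ with $zB^{-7/4}\le|\xi_j|\le zB^{-5/4}$. The number of such sites is binomial with mean at least $B^{7c_1/4}(1-B^{-c_1/2})$.

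**(E2)** Distinct sites of $\mathcal B\cup\mathcal B^*$ are more than $2m_N$ apart.

The failure probability is at most $Cm_N^Dz^{14c_0}/N\to0$.

**(E3)** $\max_i|u_i|\le zB^{-7}$ and $\max_i|e_i-\varepsilon_i|\le N^{-c_2}$, for some $c_2\in(0,1)$. For $j\in\mathcal B$ and $d(i,j)\le M_1$, both $|\xi_j^*|$ and $|\varepsilon_i^*|$ are at most $z^{1/4}$. For $d(i,j_0)\le M_1$, $|\varepsilon_i^*|\le B^{1/2}$.

The first two bounds follow from (H) and (3.1). By independence from $\mathcal D$, the others fail with probability at most $CM_1^D(z^{7c_0-\delta/4}+B^{-\delta/2})\to0$.

**(E4)** Let $\mathcal A$ consist of the products of at most four factors $|a_m|^{\pm1}$ with $m\le M_1$, multiplied by $1$, $B^{-1}$ or $B^{-2}$. For all $A\in\mathcal A$ and all $j,k,p,q\in\mathcal B$ with $\{j,k\}\ne\{p,q\}$ as multisets,
$$
\Big|\log\frac{|\xi_j\xi_k|}{|\xi_p\xi_q|}-\log A\Big|>z^{-1/3}.
$$

Given $\mathcal B$, the variables $\log|\xi_j|$, $j\in\mathcal B$, are independent with density at most $\bar H$ below $2\log z$. At least one of them enters the display with a nonzero integer coefficient. So the probability that (E1) holds and (E4) fails is at most $CM_1^4\bar Hz^{28c_0-1/3}\to0$. Taking $k=q$ gives the corresponding statement for two distinct shocks.

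We work on these four events, with $N$ large.

*Step 3: bands are spheres.* By (E1)–(E3), for $j\in\mathcal B$ and $i\in S_m(j)$ with $m\le M_1$,
$$
e_i=a_m(\xi_j-\xi_j^*)+\varepsilon_i^*+O(N^{-c_2})=a_m\xi_j+O(z^{1/4}). \tag{A.2}
$$
Every other unit has $|e_i|\le CzB^{-27/4}$. Hence $Z=Z_0+O(z^{1/4})$, and only the units in (A.2) can enter a band.

The numbers $|a_m\xi_j|$, for distinct pairs $(j,m)$ with $j\in\mathcal B$ and $m\le M_1$, are at least $cz^{2/3}B^{-14}$ apart. This follows from (C2) when the sites agree and from (E4) when they differ. Now
$$
z^{1/4}\ll h\ll z^{2/3}B^{-14}.
$$
Thus each band lies in one sphere, and distinct bands lie in distinct spheres. Every sphere with $|a_m\xi_j|\ge2ZB^{-6}$ is a band, and $x_0=e_{j_0}$. By (E4), for $j\in\mathcal B$ the residual $e_j$ lies in the window exactly when $j\in\mathcal J$.

All comparisons below involve quantities of size at least $cZB^{-6}$, with errors $O(h)$. Their relative errors are $o(z^{-1/3})$, so (E4) applies to them.

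*Step 4: the vote.* A candidate ratio coming from $S_m(j_0)$ equals $a_m+O(z^{1/4}/Z)$. Every $j\in\mathcal J$ supplies a vote for it, because $S_m(j)$ is a band. It has at least $B^{c_1}$ votes and is kept.

Consider a candidate coming from $S_m(k)$ with $k\ne j_0$. Suppose that the level of $S_l(p)$ votes for it, with a matching level in $S_{l'}(q)$. Then
$$
a_ma_l\,\xi_k\xi_p/\xi_{j_0}=a_{l'}\xi_q+O(h).
$$
By (E4), $\{k,p\}=\{j_0,q\}$, so $p=j_0$. The candidate has at most $M_1+1<(\log B)^2$ votes and is dropped.

Therefore $\hat a_m=e_{i_m}/e_{j_0}$ for some $i_m\in S_m(j_0)$, for each $m\le M$. Put $M_0=\max\{m:|a_m|\ge\rho_1^{-1/2}B^{-3}\}$. Since $|a_{M_0+2}|<\rho_1^{1/2}B^{-3}$, we have $M\in\{M_0,M_0+1\}$. This proves the statement about $L$.

*Step 5: the sources.* If the level of $S_m(j)$ with $m\ge1$ lies in the window, then $|a_m|\ge B^{-2}/2$, so $m\le M$. This level is discarded by taking $x'=e_j$.

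Discarding $e_j$ for $j\in\mathcal J$ would require $\xi_j=a_ma_l\xi_p+O(h)$ with $m\ge1$. By (E4) this forces $p=j$, which is impossible because $|a_ma_l|\le\rho_1$. Hence $\hat{\mathcal J}=\mathcal J$, and (i) follows. Since $\hat a_me_j=a_m\xi_j+O(z^{1/4})$ and $|\hat a_me_j|\ge ZB^{-5}$, Step 3 gives (ii).

*Step 6: the cleaned residuals.* For $i\in S_m(j)$, (A.2) gives
$$
e_i-a_me_j=\varepsilon_i^*-a_m\varepsilon_j^*+O(N^{-c_2}).
$$
In particular,
$$
(\hat a_m-a_m)x_0=\varepsilon_{i_m}^*-a_m\varepsilon_{j_0}^*+O(N^{-c_2}). \tag{A.3}
$$
For $j\in\mathcal J$ we have $|e_j|\le Z/B$, so (E3) gives $|(\hat a_m-a_m)e_j|\le3B^{-1/2}$. Thus, for $L<m\le4L$,
$$
|\tilde e_{ij}-\varepsilon_i^*|\le\rho_1^L|\varepsilon_j^*|+3B^{-1/2}+CN^{-c_2}.
$$
Since $L\asymp\log B$ and $B\le N$, this proves (iii). ∎

### A.3 Proof of Theorem 2

By Theorem 1(i), we may treat each of the two possible values of $L$ as deterministic. Let $s_i^*=G_i\psi(\varepsilon_i^*)$, and for every unit $j$ put
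$$
T_j=\sum_{i:\,2L<d(i,j)\le3L}\ \ \sum_{k:\,L<d(k,j)\le4L}s_i^*s_k^{*\top}.
$$
Then $\|T_j\|\le CL^{2D}$. Powers of $L$ can be absorbed into $B^{-c}$ by reducing $c$.

By Theorem 1(iii), $\psi(\tilde e_{ij})\ne\psi(\varepsilon_i^*)$ requires $|\varepsilon_i^*|\le B^{-c}(1+|\varepsilon_j^*|)$. Conditionally on $\mathcal J$, this has probability at most
$$
P(|\varepsilon_j^*|>B^{c/2})+P(|\varepsilon_i^*|\le2B^{-c/2})\le CB^{-c\delta/2}.
$$
Together with (3.1) and Markov's inequality, this yields
$$
|\mathcal J|^{-1}\sum_{j\in\mathcal J}\|U_jV_j^\top-T_j\|=O_p(B^{-c}).
$$

Given its size and $\{X_i,\varepsilon_i^*\}$, the set $\mathcal J$ is a simple random sample. The averages of $T_j$ and $\nu_j$ over $\mathcal J$ therefore differ from their averages over all units by $O_p(L^{2D}|\mathcal J|^{-1/2})=O_p(B^{-c})$. Lemma 1, with $m$ a large multiple of $\log N$, gives
$$
N^{-1}\sum_j(T_j-ET_j)=O_p\{N^{-1/2}(\log N)^C\}=O_p(B^{-c}).
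$$

Let $\Gamma_i=\sum_kE(s_is_k^\top)$. Since $Es_i=0$, Lemma 1 gives $\|\Gamma_i\|\le C$, and $\Omega_N=N^{-1}\sum_i\Gamma_i$. If $2L<d(i,j)\le3L$, the wider annulus around $j$ contains the ball of radius $L$ around $i$. Lemma 1 and the symmetry of $d$ then give
$$
N^{-1}\sum_jET_j=N^{-1}\sum_i\nu_i\Gamma_i+O(B^{-c}).
$$
Finally, $\bar\nu\ge1$ and
$$
\Big\|(N\bar\nu)^{-1}\sum_i\nu_i\Gamma_i-\Omega_N\Big\|\le C\Delta_N(L).
$$
Taking the ratio in (5.1) and symmetrizing completes the proof. ∎

### A.4 Proof of Theorem 3

The vector $\sqrt N(\hat f-f)$ minimizes the convex function
$$
A_N(b)=-\int_0^1N^{-1/2}\sum_ib^\top\hat G_i\,\psi\{y_i-\hat G_i^\top(f+tb/\sqrt N)\}\,dt,
$$
which is the objective at $f+b/\sqrt N$ minus its value at $f$. Fix $b$. Choose $\epsilon_N\to0$ such that $\max_i\|\hat G_i-G_i\|\le\epsilon_NN^{-1/2}$ with probability tending to one. Replacing $\hat G_i$ by $G_i$ changes $\psi$ only if $|\varepsilon_i-tG_i^\top b/\sqrt N|\le C\epsilon_NN^{-1/2}$. The expected number of such units is $o(\sqrt N)$, uniformly in $t$. So the replacement changes $A_N(b)$ by $o_p(1)$.

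The variables $G_i\{\psi(\varepsilon_i-tG_i^\top b/\sqrt N)-\psi(\varepsilon_i)\}$ have second moments $O(N^{-1/2})$. By (C5) and Lemma 1, their sum divided by $\sqrt N$ has mean $-t\Lambda_Nb+o(1)$ and variance $O\{N^{-1/2}(\log N)^D\}$. Hence
$$
A_N(b)=-b^\top N^{-1/2}\sum_is_i+\tfrac12b^\top\Lambda_Nb+o_p(1).
$$
Suppose that convex random functions are pointwise within $o_p(1)$ of quadratics with a fixed positive definite Hessian and tight linear terms. Then their minimizers are within $o_p(1)$ of those of the quadratics (Hjort and Pollard, 1993). Applying this along subsequences on which $\Lambda_N$ converges gives
$$
\sqrt N(\hat f-f)=\Lambda_N^{-1}N^{-1/2}\sum_is_i+o_p(1).
$$
In particular, (3.1) holds.

Consider a sum of $N$ uniformly bounded variables with a dependency graph of maximal degree $d_N\ge1$. If its variance $\sigma_N^2$ satisfies $Nd_N^2/\sigma_N^3\to0$, the standardized sum is asymptotically normal (Janson, 1988, Theorem 2). Apply this to linear combinations of the approximations in Lemma 1, with $m$ a large multiple of $\log N$. Then $d_N=O\{(\log N)^D\}$ and $\sigma_N^2\asymp N$, which proves (i).

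For (ii), with probability tending to one, $I(|e_i|\le b_N)$ lies between the two indicators $I(|\varepsilon_i|\le b_N\pm N^{-1/3})$ for every $i$. With either indicator and the true $G_i$, the matrix $\hat\Lambda$ has mean $\Lambda_N+o(1)$ by (C5). Its entries have variance $O(N^{-1}b_N^{-2})$ by Lemma 1. Using $\hat G_i$ changes it by $o_p(N^{-1/2}b_N^{-1})$. Thus $\hat\Lambda-\Lambda_N=o_p(1)$, and Theorem 2 gives the remaining claims. ∎

### A.5 Lemmas for the lower bounds

In Sections A.5–A.7 the graph is a ring, and $i$ denotes position on it. In the lower bounds, the observer receives the units in uniformly random order. A lower bound under this randomization implies one for the least favourable labelling.

Put $b_0=(1-\rho_1^{1/2})/2$. There are at most two sites at each distance, so for $r\ge0$ and $x>0$,
$$
\Big|\sum_{j:\,d(i,j)\ge r}a_{d(i,j)}\xi_j\Big|>x\ \Longrightarrow\ |\xi_j|>b_0x\rho_1^{-d(i,j)/2}\ \text{ for some } j\text{ with }d(i,j)\ge r. \tag{A.4}
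$$

Let $\zeta_i$ be i.i.d. standard normal variables, independent of the shocks, and put $x_i=v_i+\zeta_i$. The first lemma assigns each unit to one of countably many *cells*, within which the $x_i$ are exchangeable.

**Lemma 2.** *There are cells $\omega_i=(\lfloor v_i\rfloor,\pm,n)$, $n\in\{0,1,\dots\}$, with the following properties. Given $v$, the cells are independent. Given $v$ and the cells, the $x_i$ are independent, and the law of $x_i$ depends only on $\omega_i$. For $\omega=(k,\pm,n)$, the function $w_\omega(y)=P(\omega_i=\omega\mid v_i=y)$ vanishes outside $[k,k+1)$. On that interval it is log-concave and satisfies*
$$
e^{-2}\lambda_{\pm,n}\le w_\omega\le2^n\lambda_{\pm,n},\qquad\text{where}\quad c/n!\le\lambda_{\pm,n}\le(2^n/n!)^{1/2}.
$$

*Proof.* Let $y\in[k,k+1)$. For $x\ge k$, put $(x',y')=(x-k+1,\,y-k+1)$. For $x<k$, put $(x',y')=(k+2-x,\,k+2-y)$. In both cases $x'\ge1$ and $y'\in[1,2]$, and the normal density satisfies
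$$
\phi(x-y)=\sum_{n\ge0}e^{-y'^2/2}y'^n\cdot\phi(x')x'^n/n!.
$$
This expresses $\phi(\cdot-y)$ as a mixture of densities that depend on $y$ only through $k$. Let the cell record $k$, the side and $n$. The mixture weights are $e^{-y'^2/2}y'^n\lambda_{\pm,n}$, where $n!\lambda_{\pm,n}$ is the integral of $x^n\phi(x)$ over $(1,\infty)$ or $(2,\infty)$. The bounds follow, using $E|\zeta_1|^n\le(2^nn!)^{1/2}$. ∎

Write $N_\omega$ for the number of units in cell $\omega$, and put $p_\omega=P(\omega_i=\omega)$ and $\langle\omega\rangle=1+|k|+n$.

The next lemma is a second-moment bound of the kind used for broken samples by Bai and Hsing (2005) and Jiao, Wu and Xu (2025). Han and Niles-Weed (2024) use complex Gaussian integrals for related bounds on permutation mixtures.

**Lemma 3.** *Fix the cells of a set of units, and a collection of disjoint groups of these units. Give each group an independent bias $\pm\sqrt\beta$ with equal probabilities, where $0\le\beta\le1$. Give ungrouped units bias zero. Given the biases, let $\eta_i\in\{-1,1\}$ be independent with means equal to their biases. Let $Y$ be the vector of sums of the $\eta_i$ by cell. Let $N_{\omega\omega'}$ count the ordered pairs of distinct units in a common group with cells $\omega,\omega'$, and put*
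$$
Q_{\omega\omega'}=\beta N_{\omega\omega'}/(N_\omega N_{\omega'})^{1/2}
$$
*for occupied cells. Then the law of $Y$ is within $6\|Q\|_F$ in total variation of its law under independent fair signs.*

*Proof.* We may assume $\|Q\|_F\le1/6$. The likelihood ratio of $\eta$ against fair signs is $\sum_S\beta^{|S|/2}\prod_{i\in S}\eta_i$. The sum is over the sets $S$ of grouped units that meet each group in an even number of units. The likelihood ratio of $Y$ is the average of this expression over permutations within cells.

Call $t=(t_\omega)$ the type of $S$ if $S$ has $t_\omega$ units in cell $\omega$. Averaged monomials of different types are orthogonal under fair signs, and that of type $t$ has squared norm $\prod_\omega\binom{N_\omega}{t_\omega}^{-1}$. The chi-square divergence therefore satisfies
$$
1+\chi^2=\sum_t\Big(\sum_{S\text{ of type }t}\beta^{|S|/2}\Big)^2\prod_\omega\binom{N_\omega}{t_\omega}^{-1}.
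$$
Each $S$ has at least one perfect matching within groups. So the inner sum is at most the coefficient of $\mathbf z^t$ in $\exp(\tfrac12\beta\sum N_{\omega\omega'}\mathbf z_\omega\mathbf z_{\omega'})$. Using $\binom nk\ge(n/e)^k/k!$, we obtain
$$
1+\chi^2\le\sum_t\Big(\prod_\omega t_\omega!\Big)\Phi_t^2,
$$
where $\Phi_t$ is the coefficient of $\mathbf z^t$ in $\Phi(\mathbf z)=\exp(\tfrac e2\mathbf z^\top Q\mathbf z)$.

The right side is $E|\Phi(\mathbf z)|^2$ for a standard complex Gaussian vector $\mathbf z$. Rotate so that $Q$ is diagonal, and use $\sum_k\binom{2k}k(x/2)^{2k}=(1-x^2)^{-1/2}$. This gives
$$
1+\chi^2\le\det(I-e^2Q^2)^{-1/2}\le\exp(e^2\|Q\|_F^2).
$$
Hence $\chi^2\le9\|Q\|_F^2$, and the claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

The next lemma is the only place where (L) is used.

**Lemma 4.** *Assume (C2) and (L). The following hold uniformly in large $N$.*

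*(i) $P(\langle\omega_i\rangle>K)$ decreases faster than every power of $K$.*

*(ii) There is $A_0$ such that, for every set $S$ of units and every cell $\omega$,*
$$
\operatorname{var}\big(\#\{i\in S:\omega_i=\omega\}\big)\le C|S|\,p_\omega\langle\omega\rangle^{A_0}.
$$

*(iii) For every $A_1$ there is $r_0$ such that, whenever $d(i,j)\ge r_0$,*
$$
P(\omega_i=\omega,\ \omega_j=\omega')\le C(p_\omega p_{\omega'})^{1/2}(\langle\omega\rangle\langle\omega'\rangle)^{-A_1}.
$$

*Proof.* Put $F(x)=P(|v_i|>x)$ and $F_\xi(x)=P(|\xi_1|>x)$. Sums of independent symmetric unimodal variables are symmetric unimodal (Wintner, 1938). Adding an independent variable to such a variable cannot decrease its two-sided tail probability. In particular, $F\ge F_\xi$.

Integrating $H'(s)\ge cs$ gives $F_\xi(Kx)\le x^{-c\log K}F_\xi(x)$ for $K\ge1$ and large $x$. Combining this with (A.4) for $r=0$ gives, for every $A$,
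$$
F(x^2)\le C_Ax^{-A}F(x),\qquad x\ge1. \tag{A.5}
$$
Thus $F$ decreases faster than every power, and Lemma 2 gives (i).

Let $\pi_k=P(\lfloor v_i\rfloor=k)$, and let $x$ be the distance from zero to $[k,k+1)$. By unimodality, $F(x)-F(x^2)\le2x^2\pi_k$ for $x\ge1$. With (A.5) for large $x$, and unimodality again for small $x$, we get
$$
\pi_k\ge cF(x)/(1+x)^2. \tag{A.6}
$$
Iterating $p_\xi(\lambda x)\ge\{p_\xi(x)/C\}^{4/3}$ shows that $\log\{1/p_\xi(x)\}$ grows at most polynomially. By (A.6) and Lemma 2, $1+\log(1/p_\omega)\le C\langle\omega\rangle^{A_0}$ for some $A_0$.

The function $w_\omega$ is an average of indicators of intervals, since it is log-concave with values in $[0,1]$. The truncation argument of Lemma 1 applies to such indicators because $v_i$ has a bounded density. So, for some $\theta_3<1$, the covariance of $I(\omega_i=\omega)$ and $I(\omega_j=\omega)$ is at most $\min(p_\omega,C\theta_3^{d(i,j)})$. Summing over $j$ gives at most $Cp_\omega\{1+\log(1/p_\omega)\}$, which proves (ii).

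For (iii), fix $A$. Write $v_i=v_i'+v_i''$, where $v_i'$ contains the shocks at distance less than $r$. By (A.4) and the bound on $F_\xi(Kx)$, we can fix $r$ so large that
$$
P\{|v_i''|>(1-1/\lambda)x\}\le Cx^{-A}F(x),\qquad x\ge1.
$$
By (L), the likelihood ratio of $\lambda\xi_1$ with respect to $\xi_1$ has third moment at most $C\int p_\xi^{1/4}$. This is finite because $p_\xi$ decreases faster than every power. As $v_i'$ involves only $2r-1$ shocks, Hölder's inequality gives
$$
P(|v_i'|>x/\lambda)\le CP(|v_i'|>x)^{2/3}\le CF(x)^{2/3}.
$$
If $d(i,j)\ge r_0=2r$, then $v_i'$ and $v_j'$ are independent. Hence
$$
P(|v_i|>x,\ |v_j|>x)\le CF(x)^{4/3}+Cx^{-A}F(x)\le Cx^{-A}F(x). \tag{A.7}
$$

Let $\pi_{kk'}=P(\lfloor v_i\rfloor=k,\lfloor v_j\rfloor=k')$. Let the two intervals lie at distances $x\ge x'$ from zero, with $x\ge1$. Clearly $\pi_{kk'}\le F(x)$. We also have $\pi_{kk'}\le Cx^{-A/2}F(x')$, by (A.7) if $x'\ge\sqrt x$ and by (A.5) otherwise. The geometric mean of these bounds and (A.6) give
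$$
\pi_{kk'}\le C(1+x)^{2-A/4}(\pi_k\pi_{k'})^{1/2}.
$$
By (A.6) this also holds for $x=0$. By Lemma 2, passing from intervals to cells multiplies the ratio $\pi_{kk'}/(\pi_k\pi_{k'})^{1/2}$ by at most $C2^{n+n'}(\lambda_{\pm,n}\lambda_{\pm,n'})^{1/2}$. This factor decreases faster than every power of $n$ and $n'$. Taking $A$ large proves (iii). ∎

### A.6 Proof of Theorem 4

We show that finite-range dependence can imitate a random change in $f$ whose size is an arbitrarily large multiple of $N^{-1/2}$.

*Step 1: the models.* Take i.i.d. $X_i$ with $EG_iG_i^\top$ nonsingular. Choose $\ell$ with $R\ell\ne0$ and $\sup|\ell^\top G|\le1$. Let $(X_i,\sigma_i)$ be i.i.d., with $\sigma_i\in\{-1,1\}$ and $E(\sigma_i\mid X_i)=\ell^\top G_i$. Let $\eta_i\in\{-1,1\}$ be further signs. The arrays $\xi$, $\zeta$, $(X,\sigma)$ and $\eta$ are independent.

Let $q(t)$ be the $\tau$th quantile of $x_i$ plus an independent sign with mean $t$. The $v_i$ are tight and $\zeta_i$ is normal. So the implicit function theorem gives $q'(0)\asymp1$ and $|q|+|q''|\le C$ on $[-1/2,1/2]$, uniformly in $N$.

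In the model $P_\mu$, $|\mu|\le1/2$, the $\eta_i$ are i.i.d. with mean $\mu$, and
$$
f=\mu q'(0)\ell,\qquad u_i=\zeta_i+\sigma_i\eta_i-q(\mu\ell^\top G_i).
$$
Up to a term $O(\mu^2)$ that depends only on $X_i$, the response is then
$$
y_i=x_i+\sigma_i\eta_i-q(0). \tag{A.8}
$$
Let $\tilde P_\mu$ be the law under which (A.8) holds exactly. Conditioning on everything except $\zeta$ gives $\mathrm{TV}(P_\mu,\tilde P_\mu)\le C\sqrt N\mu^2$.

Fix $A>0$ and an integer $m\ge4A^2$. Take $r_0$ from Lemma 4(iii) with $A_1=(A_0+9)/2$. Cut the ring into stretches of $mr_0$ sites, leaving fewer than $mr_0$ sites ungrouped. Split each stretch into $r_0$ groups of $m$ sites spaced $r_0$ apart. In the model $P_*$, the signs follow Lemma 3 with $\beta=A^2/m$, and
$$
f=0,\qquad u_i=\zeta_i+\sigma_i\eta_i-q(0).
$$
Each $\eta_i$ is marginally fair, so the quantile restriction holds. Equation (A.8) holds exactly.

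All these models belong to the subclass in the theorem. The normal component gives the density conditions and the lower bound on $\Lambda_N$. Conditioning on everything except $\zeta$ gives the lower bound on $\Omega_N$. For $P_\mu$, the constants do not depend on $\mu$.

Let $\mu_g$ be the bias of group $g$, and let $\Pi_N$ be the law of $\bar\mu=(m/N)\sum_g\mu_g$. For fixed $m$, $\sqrt N\bar\mu\overset{\mathcal D}{\to}\mathcal N(0,A^2)$, and $E\bar\mu^2\le A^2/N$. We will prove that the laws of the randomly ordered data satisfy
$$
\lim_{m\to\infty}\ \limsup_{N\to\infty}\ \mathrm{TV}\Big(P_*,\int P_\mu\,\Pi_N(d\mu)\Big)=0. \tag{A.9}
$$

*Step 2: reduction to cell sums.* We may replace $P_\mu$ by $\tilde P_\mu$ in (A.9). Under (A.8), given the cells and the signs $\eta$, the observations $(X_i,y_i)$ are independent with laws determined by $(\omega_i,\eta_i)$. The randomly ordered data can therefore be generated from the cells and the cell sums $Y$, in the same way under $P_*$ and every $\tilde P_\mu$. The cells have the same law in all these models and are independent of $\eta$. It suffices to compare the laws of $Y$ given the cells.

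Put $K=m^{1/(A_0+3)}$. Call a cell *central* if $\langle\omega\rangle\le K$ and *outer* otherwise. There are at most $CK^2$ central cells. By Lemma 4(i), the probability $p_{\rm out}$ that a unit lies in an outer cell satisfies $mp_{\rm out}\to0$ as $m\to\infty$, uniformly in large $N$.

Define $\tilde\mu$ as $\bar\mu$, but with fresh independent biases for all groups that contain a unit in an outer cell. Given the cells, $\tilde\mu$ has law $\Pi_N$ and is independent of the outer sums. Also,
$$
E\{N(\tilde\mu-\bar\mu)^2\}\le2A^2mp_{\rm out}. \tag{A.10}
$$

*Step 3: the central cells.* Condition on the cells and on all the biases, including the fresh ones. The cell sums are then independent. Let $\bar\mu_\omega$ be the average original bias of the units in cell $\omega$.

Ehm (1991) shows that a sum of $n$ independent Bernoulli variables with means $p_i$ and average mean $\bar p$ is within
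$$
\sum_i(p_i-\bar p)^2\big/\{(n+1)\bar p(1-\bar p)\}
$$
in total variation of the binomial law with parameters $n,\bar p$. Apply this to each central cell, and then apply Pinsker's inequality to the resulting binomials. The central sums are within
$$
CK^2A^2/m+C\Big\{\sum_{\omega\text{ central}}N_\omega(\bar\mu_\omega-\tilde\mu)^2\Big\}^{1/2} \tag{A.11}
$$
of their law under i.i.d. signs with mean $\tilde\mu$.

Let $n_{g\omega}$ count the units of group $g$ in cell $\omega$. Then
$$
N_\omega(\bar\mu_\omega-\bar\mu)=\sum_g\mu_g(n_{g\omega}-mN_\omega/N).
$$
By Lemma 4(ii), this has second moment at most $C(A^2/m)Np_\omega\langle\omega\rangle^{A_0}$. For fixed $m$, the central $p_\omega$ are bounded away from zero. So all central cells satisfy $N_\omega\ge Np_\omega/2$ with probability tending to one. On that event, (A.10) shows that the sum in (A.11) has expectation at most
$$
CA^2\big(K^{A_0+2}/m+mp_{\rm out}\big).
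$$
Thus (A.11) tends to zero in probability as $N\to\infty$ and then $m\to\infty$.

*Step 4: the outer cells.* Put $K_\omega=\langle\omega\rangle^{A_0+3}$. If $Np_\omega>K_\omega$, Chebyshev's inequality and Lemma 4(ii) give $P(N_\omega<Np_\omega/2)\le C\langle\omega\rangle^{-3}$. If $Np_\omega\le K_\omega$ and the cell is occupied, then $N_\omega\ge1\ge Np_\omega/K_\omega$. Since $\sum_{\omega\text{ outer}}\langle\omega\rangle^{-3}\le C/K$, with probability at least $1-C/K$ every occupied outer cell satisfies $N_\omega\ge Np_\omega/K_\omega$.

Apply Lemma 3 to the units in outer cells. On the event just described,
$$
\|Q\|_F\le\sum_{\omega,\omega'\text{ outer}}Q_{\omega\omega'}\le\frac{A^2}{mN}\sum_{\omega,\omega'\text{ outer}}N_{\omega\omega'}\Big(\frac{K_\omega K_{\omega'}}{p_\omega p_{\omega'}}\Big)^{1/2}.
$$
There are at most $mN$ ordered pairs within groups, each at distance at least $r_0$. By Lemma 4(iii), the right side has expectation at most
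$$
CA^2\Big(\sum_{\omega\text{ outer}}\langle\omega\rangle^{-3}\Big)^2\le CA^2/K^2.
$$
So the outer sums may be replaced by sums of fair signs, independent of $\tilde\mu$, at a cost in total variation that vanishes as $m\to\infty$. By Pinsker's inequality, replacing these in turn by sums of i.i.d. signs with mean $\tilde\mu$ costs at most $CAp_{\rm out}^{1/2}$ on average.

After the replacements in Steps 3 and 4, $Y$ has its law under $\int\tilde P_\mu\,\Pi_N(d\mu)$. This proves (A.9).

*Step 5: conclusion.* Suppose that $I_N$ is a root-$N$ interval for the subclass. Every choice of $\mu_N\in[-1/2,1/2]$ and of labellings gives a sequence in the subclass. So the coverage bound and the tightness of $\sqrt N|I_N|$ hold uniformly over the $P_\mu$.

Put $\epsilon=(1-2\alpha_0)/4$, and choose $K_0$ with
$$
\limsup_N\sup_\mu P_\mu(\sqrt N|I_N|>K_0)\le\epsilon.
$$
Given $A$, choose $m$ so that the upper limit in (A.9) is at most $\epsilon$. Under $P_*$, the interval contains zero with probability at least $1-\alpha_0-o(1)$.

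Now draw $\mu$ from $\Pi_N$ and the data from $P_\mu$. With probability at least $1-2\alpha_0-2\epsilon-o(1)=2\epsilon-o(1)$, the interval contains both $0$ and $\mu q'(0)R\ell$ and has length at most $K_0/\sqrt N$. This forces $\sqrt N|\mu|\le CK_0$. Hence
$$
P\{|\mathcal N(0,A^2)|\le CK_0\}\ge2\epsilon
$$
for every $A$, with $C$ and $K_0$ independent of $A$. This is false for large $A$.

Finally, by Theorem 3(i), a consistent estimator of $R\Sigma_NR^\top$ would produce a root-$N$ interval. ∎

### A.7 Proof of Theorem 5

*Part (i).* Condition (H) holds, because $\max_i|u_i|=O_p(N^{1/\alpha'})$ and $z\asymp N^{1/\alpha}$. Compute $\hat a_1$ with $B=\log N$. Since $j_0$ is independent of $\varepsilon^*$, (A.3) gives $(\hat a_1-a_1)Z=O_p(1)$.

Write $k=k_N$, and choose $x$ with $NP(|\xi_1|>x)=k$. Then $k/x\to0$, because $k=o(n_*)$. Put $w=(x/k)^{1/2}$, so that $w\to\infty$ and $kw/x\to0$. Call a unit $j$ *solitary* if $|e_j|>x$ and no other residual lies within $w$ of $e_j$. The rule pairs each solitary $j$ with the other unit whose residual is closest to $\hat a_1e_j$.

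For the analysis, fix an integer $K\ge1$ and put $\mathcal B'=\{j:|\xi_j|>b_0|a_1|x/4\}$. Then $E|\mathcal B'|\le Ck$. Call $j\in\mathcal B'$ *clean* if:

(a) $|\varepsilon_i-a_{d(i,j)}\xi_j|\le w/10$ whenever $d(i,j)\le K$;

(b) $|a_m\xi_j-a_l\xi_p|>10w$ for all other $p\in\mathcal B'$ and all $m,l\le K$.

The differences in (a) are tight and independent of $\xi_j$. Given $p\in\mathcal B'$, the density of $|\xi_p|$ is at most $C/x$. So the expected number of unclean sites in $\mathcal B'$ is $o(k)+O(k^2w/x)=o(k)$.

Call a unit *bad* if $|\varepsilon_i|>|a_1|x/2$ and there is no clean site within distance $K$ of it. By (A.4), a bad unit satisfies one of the following:

- $|u_i|>|a_1|x/4$;
- it lies within distance $K$ of an unclean site of $\mathcal B'$;
- at some distance $d>K$ there is a shock of absolute value above $b_0|a_1|x\rho_1^{-d/2}/4$.

The expected number of bad units is therefore at most $o(k)+Ck\rho_1^{\alpha K/2}$.

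We may assume $\max_i|e_i-\varepsilon_i|\le w/10$ and $|\hat a_1-a_1|Z\le w/5$. A unit at distance $l\in[1,K]$ from a clean site is not solitary, because the other unit on that sphere has a residual within $2w/5$ of its own. Thus each solitary unit is either bad or a clean site with $|\xi_j|>x-w$.

Conversely, let $j$ be clean with $|\xi_j|>x+w$. By (b) and (C2), a unit that is not bad and whose residual is within $2w$ of $\xi_j$ must be $j$. If its residual is instead within $2w$ of $a_1\xi_j$, it must be a neighbour of $j$. The residual closest to $\hat a_1e_j$ is within $w$ of $a_1\xi_j$. So $j$ is listed with a true neighbour unless some bad unit has a residual within $2w$ of $\xi_j$ or $a_1\xi_j$. By (b), each bad unit can do this for at most one clean site.

The number of sites with $|\xi_j|>x\pm w$ is $k\{1+o_p(1)\}$. Letting $N\to\infty$ and then $K\to\infty$ proves (i).

*Part (ii).* Use the model $P_0$ of Section A.6 with $\ell=(1,0,\dots,0)^\top$, so that $\sigma_i=1$. Let $M_*$ be the number of occupied cells. By (A.4), $P(|v_i|>x)\le Cx^{-\alpha}$. It follows that, for every $y>0$,
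$$
\sum_k\min\{1,\,yP(\lfloor v_i\rfloor=k)\}\le Cy^{1/(1+\alpha)}.
$$
For $y\ge1$, split the sum at $|k|=y^{1/(1+\alpha)}$. For $y<1$, the sum is at most $y$. Lemma 2 now gives
$$
EM_*\le C\sum_{\pm,n}(N2^n\lambda_{\pm,n})^{1/(1+\alpha)}\le Cn_*. \tag{A.12}
$$

Reveal to the observer the cell of every position on the ring and the cell of every observed unit. Given this information and the data, the assignment of units to positions is uniform within cells. If one unit of a listed pair lies in a cell with more than $K$ members, the pair is a link with conditional probability at most $4/K$. At most $KM_*$ links have both ends in cells with at most $K$ members. The expected number of listed links is thus at most $CKn_*+4k_N/K$. Take $K=(k_N/n_*)^{1/2}$.

*Part (iii).* Compare $P_0$ with the model in which the signs follow Lemma 3, with disjoint pairs of adjacent sites as groups. Since $N_{\omega\omega'}\le N_{\omega'}$ and $\sum_{\omega'}N_{\omega\omega'}\le N_\omega$, we have $\|Q\|_F^2\le\beta^2M_*$. Take $\beta=cn_*^{-1/2}$ with $c$ small. By the reduction in Step 2 of Section A.6, Lemma 3 and (A.12), the two laws of the data are within $1/2$ in total variation.

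Write $\psi(\varepsilon_i)=\bar\psi_i+\eta_iD_i$, where $\bar\psi_i$ is a function of $x_i$ and $D_i=\tfrac12I\{-1\le x_i-q(0)<1\}$. The first diagonal entries of the two matrices $\Omega_N$ differ by
$$
\frac{2\beta}N\sum_{\text{pairs }\{i,j\}}E(D_iD_j)\ge c\beta,
$$
because the $v_i$ are tight and the $\zeta_i$ are independent normal variables. An estimator with error $o_p(n_*^{-1/2})$ under both sequences would distinguish them with error probabilities tending to zero. This contradicts the bound on total variation. ∎
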